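# Bandwidth Thresholds for Rebalancing by Gaussian Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler is said to rebalance a data set when the distribution of the points it retains depends on the support of the data but not on their density. Polynomial determinantal point processes (DPPs) are known to do this. We ask for which bandwidths $\tau$ the Gaussian-kernel DPP does, and we find the limiting distribution of a sample of size $m$ in $\mathbb R^d$ at every bandwidth. There are two thresholds. Below $\tau=m^{-1/d}$ the sample follows the data. Between $m^{-1/d}$ and $m^{-1/(2d)}$ it is uniform on the support. Above $m^{-1/(2d)}$ it follows the pluripotential equilibrium measure, which favours the boundary. The limits at the two thresholds are a Fermi–Dirac profile and the solution of a Monge–Ampère obstacle problem. The data set need only be larger than the sample by a diverging factor. We also show that random Fourier features change the answer: for every power-law bandwidth strictly between the thresholds, polynomially many features produce the equilibrium measure in place of the uniform law.

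## 1 Introduction

A small summary of a data set should not be monopolized by its most crowded regions. With this in mind, Tremblay, Barthelmé and Amblard (2019) proposed two determinantal samplers for coresets. The first uses polynomial features, and they proved that its intensity asymptotically forgets the data density. The second, their main algorithm, uses a Gaussian kernel approximated by random Fourier features. For this one they argued heuristically that isolated points are favoured, and they left the choice of bandwidth open.

We ask: *where does the Gaussian sampler put its points, and for which bandwidths does it rebalance?* The closest earlier work falls into four groups.

1. **Polynomial ensembles.** The rebalancing theorem just mentioned concerns convex domains, and lets the number of data points tend to infinity before the degree. For polynomial Fekete points and continuous polynomial DPPs, convergence to the equilibrium measure holds in great generality (Berman and Boucksom, 2010; Berman, Boucksom and Witt Nyström, 2011; Bloom and Levenberg, 2013). We borrow from this work the method of differentiating a limiting free energy.
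2. **Flat limits.** For a fixed data set and a fixed $m$, the Gaussian sampler becomes a polynomial one as $\tau\to\infty$ (Barthelmé, Tremblay, Usevich and Amblard, 2023). This does not say how wide the kernel must be when $m$ grows.
3. **Spectra of convolution kernels.** For a fixed kernel on an interval, Widom (1964) found three types of eigenvalue asymptotics, according to whether the Fourier transform decays more slowly than, like, or faster than an exponential. In dimension one, the scale $\tau^2\asymp1/m$ appears in Gaussian interpolation with equispaced centres (Platte and Driscoll, 2005). Pauwels, Bach and Vert (2018) relate leverage scores to the data density for a fixed Sobolev-type kernel.
4. **DPPs on random data.** Bardenet, Ghosh, Simon-Onfroy and Tran (2024) obtain improved coreset bounds from polynomial kernels. Jaquard and Keriven (2026) quantify the convergence of discrete DPPs to a fixed continuous one.

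To our knowledge, the limit of the Gaussian sampler has not been determined as a function of its bandwidth.

### 1.1 Contributions

**The exact kernel.** Theorem 2 establishes the following diagram.

| Bandwidth | Limit of the sample | Rebalances? |
|---|---|---|
| $\tau\ll m^{-1/d}$ | data distribution | no |
| $\tau\sim c\,m^{-1/d}$ | Fermi–Dirac transform of the data density | no |
| $m^{-1/d}\ll\tau\ll m^{-1/(2d)}$ | uniform law on the support | yes |
| $\tau\sim c\,m^{-1/(2d)}$ | solution of an obstacle problem | yes |
| $\tau\gg m^{-1/(2d)}$ | equilibrium measure | yes |

The first two rows come from a classical type of calculation (Kac, Murdock and Szegő, 1953), familiar from free fermions at positive temperature. The main work lies in the last three. The support may consist of several clusters, and all limits are taken jointly. Corollary 3 shows that both thresholds are sharp.

**Random features.** Theorem 5 shows that the approximation used in practice replaces the uniform law by the equilibrium measure for every power-law bandwidth in the third row.

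### 1.2 Organization of the paper

Section 2 sets up the problem and the tools. Section 3 gives the results for the exact kernel, Section 4 treats random features, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Problem considered

We assume throughout that:

1. $\Omega\subset\mathbb R^d$ is a finite union of convex bodies, that is, of compact convex sets with non-empty interior. We write $\rho=\max_\Omega|x|$.
2. $\mathcal X=\{x_1,\dots,x_n\}$ is drawn iid from a law $\mu$ on $\Omega$ whose density $\mu'$ is bounded and positive almost everywhere on $\Omega$.
3. $m\to\infty$ and $n/m\to\infty$. The bandwidth $\tau$ may depend on $m$, while $d$, $\Omega$ and $\mu$ are fixed.

Let $L(x,y)=e^{-|x-y|^2/2\tau^2}$ and $\mathsf L=(L(x_i,x_j))$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The $m$-DPP selects a subset $\mathcal S\subset\mathcal X$ of size $m$ with probability $\det\mathsf L_{\mathcal S}/e_m(\lambda)$, where $e_m$ is the elementary symmetric polynomial. We study
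$$\nu_{\mathcal S}=\frac1m\sum_{x\in\mathcal S}\delta_x .$$
Convergence of $\nu_{\mathcal S}$ means weak convergence in probability. It implies that of $\frac1m\sum_i\pi_i\delta_{x_i}$, where the $\pi_i$ are the inclusion probabilities. We write $Y\le c+o_P(1)$ when $\mathbb P(Y>c+\varepsilon)\to0$ for all $\varepsilon>0$.

### 2.2 Pluripotential theory

Let $\mathcal P_D$ be the space of polynomials $p=\sum p_\alpha z^\alpha$ of degree at most $D$ on $\mathbb C^d$. For a continuous plurisubharmonic (psh) function $u$, let $\mathrm{MA}(u)=(\frac i\pi\partial\bar\partial u)^d$. For $K$ compact and $Q\in C(K)$, put
$$V_{K,Q}=\sup\{u\text{ psh}:\ u\le\log^+|z|+O(1),\ u\le Q\text{ on }K\}.$$
The *equilibrium measure* $\kappa=\mathrm{MA}(V_{\Omega,0})$ is a probability measure on $\Omega$. For the real unit ball, its density is proportional to $(1-|x|^2)^{-1/2}$.

We use four known facts. For the first two, see Klimek (1991) and Guedj and Zeriahi (2017).

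**(F1)** $\mathrm{MA}$ is weakly continuous under locally uniform convergence, and $\mathrm{MA}(u)$ vanishes on open sets where $u$ is maximal. If $u\ge v$ are continuous and psh, then $\mathrm{MA}(u)\ge\mathrm{MA}(v)$ on $\{u=v\}$. The upper regularization of a locally bounded supremum of psh functions is psh, and differs from the supremum only on a pluripolar set.

**(F2)** Convex bodies are locally regular. Hence $V_{\Omega,Q}$ is continuous, and a psh function that is at most $Q$ on $\Omega$ outside a pluripolar set is at most $Q$ on all of $\Omega$. The Bernstein–Walsh and Cauchy inequalities give $\sum|p_\alpha|\le e^{CD}\max_\Omega|p|$ on $\mathcal P_D$.

**(F3)** (Berman and Boucksom, 2010, Theorems A and B.) The Monge–Ampère energy $\mathcal E$, defined on psh functions equal to $\log^+|z|+O(1)$, satisfies
$$\mathcal E(u)-\mathcal E(v)\le\int(u-v)\,\mathrm{MA}(v).$$
Let $K$ be $\Omega$ or a closed ball of $\mathbb C^d$, and let $Q_1,Q_2\in C(K)$. If two Hilbert norms on $\mathcal P_D$ are within factors $e^{o(D)}$ of $\max_K|p|e^{-DQ_j}$, $j=1,2$, then their Gram matrices in a common basis satisfy
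$$\log\frac{\det G_1}{\det G_2}=2D\dim\mathcal P_D\,\big(\mathcal E(V_{K,Q_2})-\mathcal E(V_{K,Q_1})+o(1)\big).$$
The map $Q\mapsto\mathcal E(V_{\Omega,Q})$ is 1-Lipschitz and has Gâteaux derivative $\kappa$ at $0$.

Such Hilbert norms always exist, by John's theorem. Gram determinants increase with the norm, so a one-sided comparison of norms gives the corresponding one-sided conclusion.

**(F4)** (Brudnyi and Ganzburg, 1973.) Let $C$ be a convex body, and let $E\subset C$ have Lebesgue measure $|E|\ge(1-\delta)|C|$, with $\delta<1$. With $T_D$ the Chebyshev polynomial, every real $p\in\mathcal P_D$ satisfies
$$\max_C|p|\le T_D\Big(\frac{1+\delta^{1/d}}{1-\delta^{1/d}}\Big)\sup_E|p| .$$

### 2.3 The two critical profiles

The first threshold involves the increasing function
$$F(h)=\int_{\mathbb R^d}\frac{he^{-\pi|\xi|^2}}{1+he^{-\pi|\xi|^2}}\,d\xi ,$$
which equals $\log(1+h)$ when $d=2$. The second involves, for $g\in C(\Omega)$,
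$$u_g=\sup\{u\text{ psh}:\ u\le|\mathrm{Im}\,z|^2\text{ on }\mathbb C^d,\ u\le-g\text{ on }\Omega\},\qquad \eta_g=\mathbf 1_\Omega\,\mathrm{MA}(u_g).$$

**Lemma 1.**

1. *The function $u_g$ is continuous and psh. It equals $|\mathrm{Im}\,z|^2$ outside a ball depending only on $\Omega$ and a bound on $\|g\|_\infty$.*
2. *$\mathrm{MA}(u_g)$ is carried by $\{u_g=|\mathrm{Im}\,z|^2-g_+\mathbf 1_\Omega\}$, and $\eta_g$ depends weakly continuously on $g>0$.*
3. *For constants $a>0$, the mass $\eta_a(\Omega)$ takes every value in $(0,\infty)$, and $\eta_a\ge c_a\kappa$ for some $c_a>0$.*

The proof is in Appendix C. For $t>0$, choose $a>0$ with $\eta_a(\Omega)=d!\,t$ and set $\nu_t=\eta_a/(d!\,t)$. The next theorem shows in particular that the choice of $a$ does not matter.

## 3 Rebalancing theorems

### 3.1 The five regimes

**Theorem 2 (Limit of the Gaussian $m$-DPP).** *The measure $\nu_{\mathcal S}$ converges to:*

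- *(i) $\mu$, if $m\tau^d\to0$;*
- *(ii) $\sigma^{-1}F(\zeta\mu'(x))\,dx$, if $m(2\pi\tau^2)^{d/2}\to\sigma\in(0,\infty)$, where $\zeta>0$ makes the total mass one;*
- *(iii) the uniform law on $\Omega$, if $m\tau^d\to\infty$ and $m\tau^{2d}\to0$;*
- *(iv) $\nu_t$, if $m\tau^{2d}\to t\in(0,\infty)$;*
- *(v) $\kappa$, if $m\tau^{2d}\to\infty$.*

The proof is in Appendix A, and applies along any subsequence of values of $m$. We add three comments.

- Every fixed bandwidth, including the mean distance between two data points, lies in regime (v). The Gaussian and polynomial samplers then have the same limiting distribution.
- In regime (iii), a cluster receives a share of the sample proportional to its volume, whatever its share of the data.
- The condition $n/m\to\infty$ cannot be dropped. If $n\le cm$, every limit of $\nu_{\mathcal S}$ is bounded by $c\mu$.

**Corollary 3 (Sharpness).**

1. *Samples from two different admissible laws on $\Omega$ have asymptotically equal empirical measures if and only if $\tau\gg m^{-1/d}$.*
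2. *If $\mu$ is not uniform, then $\nu_{\mathcal S}$ converges to the uniform law if and only if $m^{-1/d}\ll\tau\ll m^{-1/(2d)}$.*
3. *$\nu_t$ tends to the uniform law as $t\to0$, and to $\kappa$ as $t\to\infty$.*

**Proof.** Every sequence of bandwidths has a subsequence in one of the five regimes. In (i) and (ii) the limit determines $\mu$, since $F$ is strictly increasing. In the others it does not depend on $\mu$. This proves 1.

For 2, it remains to see that $\kappa$ and $\nu_t$ are not uniform. Let $B$ be the real ball of radius $\rho$ centred at $0$. Then $V_{\Omega,0}\ge V_{B,0}$, with equality on $\Omega$. By (F1), $\kappa\ge c(\rho^2-|x|^2)^{-1/2}dx$ on $\Omega$, so $\kappa$ has no bounded density. By Lemma 1, neither has $\nu_t$.

For 3, let $t_j\to0$ or $t_j\to\infty$, and take $\tau^{2d}=t_j/m_j$. Choose $m_j$ so large that $m_j\tau^d\ge j$ and that, by (iv), $\nu_{\mathcal S}$ is within $1/j$ of $\nu_{t_j}$ in a metric for weak convergence, with probability at least $1/2$. Then apply (iii) or (v). ∎

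### 3.2 A common criterion

All regimes are handled through exponential moments. Write $g(S)=\sum_{x\in S}g(x)$.

**Lemma 4.** *Let $s=s_m\ge1$. Suppose that for every $g\in C(\Omega)$ with $\|g\|_\infty\le1$,*
$$\frac1{ms}\log\mathbb E\big[e^{s\,g(\mathcal S)}\mid\mathcal X\big]\le\Lambda(g)+o_P(1),\tag{1}$$
*where $\Lambda(\varepsilon g)=\varepsilon\int g\,d\nu+o(\varepsilon)$ as $\varepsilon\to0$. Then $\nu_{\mathcal S}\to\nu$. If $s\to\infty$, then (1) follows from*
$$\log W(g)-\sum_{i\le m}\log\frac{m\lambda_i}n\le ms\big(\Lambda(g)+o_P(1)\big),\tag{2}$$
*where $W(g)=\max_{S\in\Omega^m}e^{s\,g(S)}\det\mathsf L_S$.*

**Proof.** By Markov's inequality, the conditional probability that $\int g\,d\nu_{\mathcal S}\ge\int g\,d\nu+\delta$ is at most
$$\exp\Big\{ms\Big(\Lambda(\varepsilon g)-\varepsilon\!\int g\,d\nu-\varepsilon\delta+o_P(1)\Big)\Big\}.$$
For small fixed $\varepsilon>0$, this tends to zero in probability. The same holds for $-g$. For the last claim, the expectation in (1) is at most $\binom nmW(g)/e_m(\lambda)$, while $\binom nm\le(en/m)^m$ and $e_m(\lambda)\ge\lambda_1\cdots\lambda_m$. ∎

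A maximizer $S^*$ of $\det\mathsf L_S$, over $\mathcal X$ or over $\Omega$, also satisfies $e^{s\,g(S^*)}\le\binom nmW(g)/e_m(\lambda)$. We prove (2) in regimes (iii)–(v), so these three limits also hold for maximum-determinant designs.

Informally, the second threshold arises as follows. A sample of size $m$ uses frequencies up to about $m^{1/d}$, where the Gaussian spectrum has size $e^{-c\tau^2m^{2/d}}$. Two points a fixed distance apart interact with strength $e^{-c/\tau^2}$. Distant regions decouple when the latter quantity is the smaller one, that is, when $m\tau^{2d}\to0$.

## 4 Application to random Fourier features

Algorithm 1 of Tremblay et al. (2019) replaces $L$ by the approximation of Rahimi and Recht (2008),
$$\tilde L(x,y)=\frac1r\sum_{j=1}^r\cos\frac{\xi_j\cdot(x-y)}\tau,$$
where the $\xi_j$ are independent standard Gaussian vectors, independent of the data, and $r$ is of order $m$.

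**Theorem 5 (Limit with random features).** *Let $\mathcal S$ be the $m$-DPP built from $\tilde L$, with $m\le r\le m^C$ for a constant $C$.*

1. *If $r/m\to\infty$, then conclusions (i) and (ii) of Theorem 2 still hold.*
2. *If $\log(m\tau^d)/\log\log m\to+\infty$, then $\nu_{\mathcal S}\to\kappa$.*

The proof is in Appendix B. For $\tau=m^{-\gamma}$ with $\frac1{2d}<\gamma<\frac1d$, the exact and approximate samplers therefore have different limits. On the unit disc, the former puts $19\%$ of its points in $\{|x|>0.9\}$ and the latter puts $\sqrt{0.19}\approx44\%$ there. This remains true when the entries of the two matrices agree to within any fixed power of $1/m$.

The reason is that polynomially many Gaussian frequencies never reach the scale $m^{1/d}$. Avron et al. (2017) identified a related undersampling of high frequencies in kernel ridge regression.

## 5 Conclusion

The Gaussian $m$-DPP rebalances exactly when its bandwidth is large compared with the spacing $m^{-1/d}$ of the sample. It behaves like a polynomial sampler once the bandwidth is large compared with the square root of that spacing, and it is uniform in between. With polynomially many random features, polynomial behaviour sets in just above the first threshold.

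These results concern limiting distributions in exact arithmetic. We have not obtained rates of convergence, and we make no claim about which bandwidth minimizes the coreset error.

## Appendix A. Proof of Theorem 2

### A.1 Regimes (i) and (ii)

For positive trace-class operators, concavity gives
$$\log\det(I+A)-\log\det(I+B)\le\mathrm{Tr}\big[(I+B)^{-1}(A-B)\big].$$
Since $\|B(I+B)^{-1}\|_{\rm HS}^2\le\mathrm{Tr}B$, it follows that
$$|\log\det(I+A)-\log\det(I+B)|\le|\mathrm{Tr}(A-B)|+\max(\mathrm{Tr}A,\mathrm{Tr}B)^{1/2}\|A-B\|_{\rm HS}.\tag{3}$$

Take unit vectors $k_x$ in a Hilbert space with $\langle k_x,k_y\rangle=L(x,y)$. Let $T_n=\frac mn\sum_ie^{g(x_i)}k_{x_i}k_{x_i}^*$ and $T=\mathbb ET_n$. Then
$$\Xi(g):=\det(I+T_n)=\sum_{S\subset\mathcal X}(m/n)^{|S|}e^{g(S)}\det\mathsf L_S .$$
Both $\mathbb E\|T_n-T\|^2_{\rm HS}$ and $\mathrm{Var}(\mathrm{Tr}\,T_n)$ are $O(m^2/n)=o(m)$, and both traces are $O(m)$. So (3) gives $\log\Xi(g)=\log\det(I+T)+o_P(m)$.

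Put $h=e^g\mu'$ and $\sigma_m=m(2\pi\tau^2)^{d/2}\to\sigma\in[0,\infty)$. The nonzero spectrum of $T$ is that of the integral operator with kernel $m\sqrt{h(x)}L(x,y)\sqrt{h(y)}$. Hence $\|T\|\le\sigma_m\|h\|_\infty$. In the cyclic integral for $\mathrm{Tr}\,T^j$, rescale the differences between the variables by $\tau\to0$. Continuity of translations in $L^1$ gives
$$\frac1m\mathrm{Tr}\,T^j\to\sigma^{j-1}j^{-d/2}\int h^j .$$
Approximating $\log(1+x)/x$ uniformly by polynomials, we obtain, in probability,
$$\frac1m\log\Xi(g)\to\Psi(g):=\frac1\sigma\iint\log\big(1+\sigma h(x)e^{-\pi|\xi|^2}\big)\,d\xi\,dx,$$
with $\Psi(g)=\int h$ when $\sigma=0$.

On constants, $\Psi$ is strictly convex and $\Psi'$ increases from $0$ to $\infty$. Let $\Psi'(a)=1$. By convexity, with probability tending to one, $b\mapsto\frac1m\log\Xi(b)-b$ has a minimizer $a_m$, and $a_m\to a$ in probability.

The DPP with $L$-ensemble $e^{a_m}\frac mn\mathsf L$ then has mean size $m$. Its size is a sum of independent Bernoulli variables, so $m$ is a mode (Darroch, 1964). By Markov's inequality, this mode has probability at least $1/(4m+2)$. Conditioning on it gives the $m$-DPP, so
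$$\mathbb E[e^{g(\mathcal S)}\mid\mathcal X]\le(4m+2)\,\Xi(a_m+g)/\Xi(a_m).$$
As $\Xi$ is monotone and $\Psi$ is continuous, (1) holds with $s=1$ and $\Lambda(g)=\Psi(a+g)-\Psi(a)$. The derivative of $\Lambda$ at $0$ is $\mu$ if $\sigma=0$, and $\sigma^{-1}F(\sigma e^a\mu')\,dx$ otherwise.

### A.2 Regime (iii)

Take $s=\tau^2m^{2/d}$. Then $s\to\infty$ and $s+\log m=o(\tau^{-2})$. Define
$$P(b)=(2\pi)^{-d}\int\big(b-\tfrac12|\xi|^2\big)_+d\xi,$$
and choose $a>0$ with $|\Omega|P'(a)=1$.

**Step 1 (Upper bound on $W$).** Fix a cube $C$ of side $\ell$, and $\ell'>\ell$. By Poisson summation, the periodization of $L$ with period $\ell'$ is
$$L^{\rm per}(x,y)=\sum_{\omega\in(2\pi/\ell')\mathbb Z^d}c_\omega e^{i\omega\cdot(x-y)},\qquad c_\omega=(2\pi\tau^2)^{d/2}\ell'^{-d}e^{-\tau^2|\omega|^2/2}.$$
On $C\times C$ we have $|L^{\rm per}-L|\le e^{-c/\tau^2}$ for small $\tau$. So, for fixed $b$ and large $m$, every set $A$ of at most $m$ points of $C$ satisfies $e^{sb}\|\mathsf L^{\rm per}_A-\mathsf L_A\|\le1$. Therefore
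$$\det(e^{sb}\mathsf L_A)\le\det(I+e^{sb}\mathsf L_A^{\rm per})\le\prod_\omega(1+me^{sb}c_\omega).$$
The last step uses $\det(I+UU^*)=\det(I+U^*U)$ and Hadamard's inequality in the index $\omega$.

For $\omega=m^{1/d}\xi$ we have $me^{sb}c_\omega=(2\pi s)^{d/2}\ell'^{-d}e^{s(b-|\xi|^2/2)}$. The logarithm of the product is thus a Riemann sum with Gaussian tails, equal to $ms(\ell'^dP(b)+o(1))$.

Cover $\Omega$ by the cubes of a grid that meet it. Apply Fischer's inequality $\det\mathsf L_S\le\prod_C\det\mathsf L_{S\cap C}$, and use $b=a+\sup_{C\cap\Omega}g$ in the cube $C$. Letting $\ell'\downarrow\ell$ and then $\ell\to0$ gives
$$\log W(g)\le ms\Big(\int_\Omega P(a+g)\,dx-a+o(1)\Big).\tag{4}$$

**Step 2 (Lower bound on the eigenvalues).** Fix $b>0$. Let $K(x-y)$ be the kernel of the projection of $L^2(\mathbb R^d)$ onto the frequencies $|\omega|^2\le2bm^{2/d}$, so that $K(0)=mP'(b)$. Comparing Fourier transforms,
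$$\tfrac mn\mathsf L\succeq(2\pi s)^{d/2}e^{-sb}\big(\tfrac1nK(x_i-x_j)\big)_{i,j}.\tag{5}$$

Let $E=\{\mu'\ge\delta\}$, $K_x=K(\cdot-x)$ and $T_n=\frac1n\sum_{x_i\in E}K_{x_i}K_{x_i}^*/\mu'(x_i)$. The mean $T$ of $T_n$ is the compression of $\mathbf 1_E$ to the band-limited functions. Thus $0\preceq T\preceq I$ and $\mathrm{Tr}\,T=m|E|P'(b)$.

Since $K^2/K(0)$ is an approximate identity, $\mathrm{Tr}(T-T^2)=o(m)$. As in Landau (1967), $T$ therefore has at least $\mathrm{Tr}\,T-o(m)$ eigenvalues above $2/3$. Also $\mathbb E\|T_n-T\|_{\rm HS}^2=O(m^2/n)=o(m)$. By the Hoffman–Wielandt inequality, $T_n$ has at least $\mathrm{Tr}\,T-o_P(m)$ eigenvalues above $1/2$.

The last matrix in (5) has the nonzero spectrum of $\frac1n\sum_iK_{x_i}K_{x_i}^*\succeq\delta T_n$. Since $s\to\infty$ and $\delta>0$ is arbitrary,
$$\#\{i:m\lambda_i/n\ge e^{-sb}\}\ge m\big(|\Omega|P'(b)-o_P(1)\big).$$
For $b>a$, this count exceeds $m$ with probability tending to one. Consequently
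$$\sum_{i\le m}\log\frac{m\lambda_i}n\ge-s\int_0^\infty\#\Big\{i\le m:\frac{m\lambda_i}n<e^{-sb}\Big\}db\ge ms\big(|\Omega|P(a)-a-o_P(1)\big).$$

With (4), this proves (2) for $\Lambda(g)=\int_\Omega(P(a+g)-P(a))\,dx$. The derivative of $\Lambda$ at $0$ is the uniform law.

### A.3 Regime (iv)

In the last two regimes, the data enter only through the following lemma, proved in Appendix C.

**Lemma 6.** *Let $Q\in C(\Omega)$ and $\varepsilon>0$, and let $D\to\infty$ with $\dim\mathcal P_D=O(m)$. With probability tending to one, every $p\in\mathcal P_D$ satisfies*
$$\max_\Omega|p|^2e^{-2DQ}\le e^{\varepsilon D}\,\frac1n\sum_i|p(x_i)|^2e^{-2DQ(x_i)}.$$

Put $N=\tau^{-2}$ and $s=2N$, so that $m\sim tN^d$. Let $a$ be as in the definition of $\nu_t$. Choose $a'>a$ with $\eta_{a'}(\Omega)>d!\,t$, which is possible because $\eta_b(\Omega)\to\infty$ as $b\to\infty$ (Appendix C). Set $A=a'+2$.

Let $\varphi=|z|^2/2$ and $v_g=u_g+\frac12\mathrm{Re}(z\cdot z)$. Then $v_g$ is the largest psh function that is at most $\varphi$ everywhere and at most $\varphi-g$ on $\Omega$. It has the same Monge–Ampère measure as $u_g$. Take $R>\rho+1$ so large that $v_g=\varphi$ on $\{|z|\ge R-1\}$ whenever $\|g\|_\infty\le A$.

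**Step 1 (The free energy).** Let $\tilde v_g$ equal $v_g$ on $B_R=\{|z|\le R\}$ and $R^2(\frac12+\log\frac{|z|}R)$ outside. This function is psh, and the maximum principle gives $\tilde v_g/R^2=V_{B_R,\,v_g/R^2}$. Define
$$\Gamma(g)=R^{2d+2}\big(\mathcal E(\tilde v_0/R^2)-\mathcal E(\tilde v_g/R^2)\big).$$
By (F3), $\Gamma(g)-\Gamma(g')\le\int(u_{g'}-u_g)\,\mathrm{MA}(u_g)$. Using Lemma 1(2), and then exchanging $g$ and $g'$, we obtain
$$\int(g'_+-g_+)\,d\eta_g\le\Gamma(g')-\Gamma(g)\le\int(g'_+-g_+)\,d\eta_{g'}.\tag{6}$$
By weak continuity of $\eta_g$, the functional $\Gamma$ has derivative $\eta_a$ at $a$.

Moreover, (6) shows that $J(b)=\Gamma(b)/(d!\,t)-b$ attains its minimum over $[-A,A]$ at $a$. It also gives $J(-1)>J(a)$ and $J(a'+1)>J(a)$.

**Step 2 (Determinants).** Let $D=\lfloor R^2N\rfloor$. Equip $\mathcal P_D$ with the Fock norm
$$\|p\|^2=(N/\pi)^d\int_{\mathbb C^d}|p|^2e^{-2N\varphi}.$$
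The functions $(N^{|\alpha|}/\alpha!)^{1/2}z^\alpha$ are orthonormal, so $|p|\le\|p\|e^{N\varphi}$. For a probability measure $\chi$ on $\Omega$, let $T_{\chi,g}$ be the operator on $\mathcal P_D$ with quadratic form $\int|p|^2e^{-2N(\varphi-g)}d\chi$. We claim that, for $\|g\|_\infty\le A$,
$$\log\det(I+T_{\chi,g})\le ms\Big(\frac{\Gamma(g)}{d!\,t}+o(1)\Big)\tag{7}$$
uniformly in $\chi$, with equality up to $o_P(ms)$ when $\chi$ is the empirical measure $\mu_n$ of the data.

Suppose that $|p|\le e^{Nv_g}$ on $B_R$. Since $D\le R^2N$, we then have $|p|\le e^{N\tilde v_g}$ everywhere. Hence $\langle p,(I+T_{\chi,g})p\rangle=O(N^d)$.

Conversely, suppose that $\langle p,(I+T_{\mu_n,g})p\rangle\le1$. Then $\frac1N\log|p|\le\varphi$ everywhere. By Lemma 6, also $\frac1N\log|p|\le\varphi-g+o_P(1)$ on $\Omega$, uniformly in $p$. Maximality of $v_g$ gives $\frac1N\log|p|\le v_g+o_P(1)$.

These are the two comparisons with the norm $\max_{B_R}|p|e^{-Nv_g}$. In the same way, $\|p\|$ is within $e^{o(N)}$ of $\max_{B_R}|p|e^{-N\varphi}$. The claim now follows from (F3), because $2D\dim\mathcal P_D\sim R^{2d+2}ms/(d!\,t)$.

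**Step 3 (Upper bound on $W$).** Expand
$$L(x,y)=e^{-N\varphi(x)-N\varphi(y)}\sum_\alpha\frac{N^{|\alpha|}}{\alpha!}x^\alpha y^\alpha.$$
The terms with $|\alpha|>D$ form a positive semi-definite kernel. Its diagonal on $\Omega$ is at most $\sum_{j>D}(e\rho^2/R^2)^j\le e^{-(2A+1)N}$, provided $R$ was chosen large enough.

For $\|g\|_\infty\le1$, these terms thus contribute norm at most $1$ to the $m\times m$ matrix $\mathsf L_S$ weighted on both sides by $e^{N(a+g)}$. Therefore
$$e^{s(a+g)(S)}\det\mathsf L_S\le\det(I+mT_{\nu_S,a+g})\le m^m\det(I+T_{\nu_S,a+g}).$$
By (7),
$$\log W(g)\le ms\Big(\frac{\Gamma(a+g)}{d!\,t}-a+o(1)\Big).$$

**Step 4 (Lower bound on the eigenvalues).** Dropping the same terms shows that $\lambda_i/n\ge\ell_i$, where $\ell_1\ge\ell_2\ge\cdots$ are the eigenvalues of $T_{\mu_n,0}$, completed by zeros. The convex function
$$J_m(b)=\frac1{ms}\sum_i\log^+(e^{sb}\ell_i)-b$$
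has infimum $\frac1{ms}\sum_{i\le m}\log\ell_i$ over $\mathbb R$.

Since $\dim\mathcal P_D=O(m)$, the equality case of (7) gives $J_m(b)\to J(b)$ in probability for $|b|\le A$. By convexity, the convergence is uniform on $[-1,a'+1]$. By the end of Step 1, $\inf J_m\to J(a)$ in probability.

This proves (2) for $\Lambda(g)=(\Gamma(a+g)-\Gamma(a))/(d!\,t)$, whose derivative at $0$ is $\nu_t$.

### A.4 Regime (v)

Let $k$ be the least integer with $\dim\mathcal P_k\ge m$, so that $k\asymp m^{1/d}$ and $\dim\mathcal P_k\sim m$. We prove a statement that also covers random features.

**Proposition 7.** *Consider a sequence of positive semi-definite kernels whose reproducing kernel Hilbert spaces $H$ consist of entire functions. Suppose that, for some $\theta=\theta_m\to\infty$:*

- *(a) $|f(z)|\le\theta^{o(k)}\|f\|_H$ for all $f\in H$ and $|z|\le\theta$;*
- *(b) $\max_\Omega|f|\ge\theta^{-k-o(k)}\|f\|_H$ on some $m$-dimensional subspace of $H$.*

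*Then the associated $m$-DPP satisfies $\nu_{\mathcal S}\to\kappa$.*

**Proof.** Note that $e^{Ck}=\theta^{o(k)}$ for every constant $C$. Take $s=2k$, fix $g$ and $\varepsilon\in(0,1)$, and put $D=\lceil(1+\varepsilon)k\rceil$ and $M=\dim\mathcal P_D$. Let $\Pi_Df$ be the Taylor polynomial of $f$ of degree $D$ at $0$. By (a) and Cauchy's estimate on complex lines through $0$,
$$\max_\Omega|f-\Pi_Df|\le\theta^{-D+o(k)}\|f\|_H.\tag{8}$$

Choose a Hilbert norm $\|\cdot\|_g$ on $\mathcal P_D$ lying between $1$ and $\sqrt M$ times $\max_\Omega|p|e^{kg}$, and likewise for $g=0$. Let $\sigma_i(g)$ be the singular values of $\Pi_D:H\to(\mathcal P_D,\|\cdot\|_g)$, in decreasing order. By (b) and (8), both $\sigma_m(g)$ and $\sigma_m(0)$ are at least $\theta^{-k-o(k)}$. They therefore eventually exceed the error in (8) by any factor $e^{Ck}$.

The quantity $e^{s\,g(S)}\det\mathsf L_S$ is the product of the squared singular values of $f\mapsto(f(x)e^{kg(x)})_{x\in S}$. Similarly, the $\lambda_i/n$ are the squared singular values of $f\mapsto(f(x_j)/\sqrt n)_{j\le n}$. Weyl's perturbation inequality, (8) and Lemma 6 give, with probability tending to one,
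$$W(g)\le(4m)^m\prod_{i\le m}\sigma_i(g)^2,\qquad \lambda_i/n\ge e^{-\varepsilon k}\sigma_i(0)^2\quad(i\le m).$$

Let $\iota_1\ge\dots\ge\iota_M$ be the singular values of the identity from $(\mathcal P_D,\|\cdot\|_0)$ to $(\mathcal P_D,\|\cdot\|_g)$. Horn's inequality gives
$$\prod_{i\le m}\sigma_i(g)\le\prod_{i\le m}\iota_i\,\sigma_i(0).$$
Every $\log\iota_i$ is $O(k)$, and $M-m=O(\varepsilon m)$. Hence, by (F3),
$$\sum_{i\le m}\log\iota_i^2=\sum_{i\le M}\log\iota_i^2+O(\varepsilon km)=ms\big(\Lambda(g)+O(\varepsilon)+o(1)\big),$$
where $\Lambda(g)=\mathcal E(V_{\Omega,0})-\mathcal E(V_{\Omega,-g})$. As $\varepsilon$ is arbitrary, (2) holds. The derivative of $\Lambda$ at $0$ is $\kappa$. ∎

For the Gaussian kernel, $H$ consists of the functions
$$f(z)=e^{-z\cdot z/2\tau^2}\sum_\alpha\frac{c_\alpha z^\alpha}{\sqrt{\alpha!}\,\tau^{|\alpha|}},\qquad\|f\|_H^2=\sum|c_\alpha|^2 .$$
In regime (v), $\theta=\tau\sqrt k\to\infty$. Cauchy–Schwarz gives $|f(z)|\le e^{|\mathrm{Im}\,z|^2/\tau^2}\|f\|_H$, which proves (a).

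For (b), keep only the terms with $|\alpha|\le k$. For these, $\sqrt{\alpha!}\,\tau^{|\alpha|}\le\theta^k$. The Gaussian factor is $e^{-o(k)}$ on $\Omega$, so the coefficient bound in (F2) proves (b). This completes the proof of Theorem 2. ∎

## Appendix B. Proof of Theorem 5

In this appendix, Lemma 4 is applied conditionally on both the data and the frequencies.

**Part 1.** Consider the matrices $\frac mne^{g/2}\mathsf Le^{g/2}$ and $\frac mne^{g/2}\tilde{\mathsf L}e^{g/2}$. They have the same trace, and their expected squared Hilbert–Schmidt distance is $O(m^2/r)=o(m)$. By (3), $\frac1m\log\Xi(g)$ has the same limit for both. The rest of A.1 is unchanged.

**Part 2.** We check that the hypotheses of Proposition 7 hold with probability tending to one. Let $\gamma_r$ be the uniform probability measure on $\{\pm\xi_j\}$. The space $H$ consists of the functions
$$f(z)=\int q(\xi)e^{i\xi\cdot z/\tau}d\gamma_r(\xi),\qquad\|f\|_H=\|q\|_{L^2(\gamma_r)}.$$
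Put $\theta=\tau k/\log m$. The assumption gives $\theta\to\infty$ and $\tau k=\theta^{1+o(1)}$. With probability tending to one, $\max_j|\xi_j|\le\log m$. Then $|f(z)|\le e^k\|f\|_H$ for $|z|\le\theta$, which is (a).

For (b), we first show that, for some constant $C'$ and with probability tending to one,
$$\sum|q_\alpha|\le e^{C'k}\|q\|_{L^2(\gamma_r)}\qquad\text{for all }q\in\mathcal P_k.\tag{9}$$
By symmetry of $\gamma_r$, it suffices to treat real even and real odd polynomials separately. Each of these spaces has dimension $M'\le2m/3$ for large $m$.

Apply (F4) on a ball of Gaussian measure at least $127/128$. This yields $C_0$ such that
$$\sum|q_\alpha|>e^{C_0k}\quad\Longrightarrow\quad\mathbb P(|q(\xi_1)|\le1)\le1/64.$$

We now use a sample-compression argument. Almost surely, the values at any $M'$ of the frequencies determine $q$. The set $\{q:|q(\xi_j)|\le1,\ j\le m\}$ is then a bounded polytope, and $\sum|q_\alpha|$ is maximal at one of its vertices. A vertex interpolates signs $\pm1$ at $M'$ frequencies, which leaves at most $3^m$ choices. Each such interpolant is independent of the remaining frequencies, of which there are at least $m/3$.

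The probability that some vertex has $\sum|q_\alpha|>e^{C_0k}$ is thus at most $3^m64^{-m/3}=(3/4)^m$. Outside this event,
$$\sum|q_\alpha|\le e^{C_0k}\max_{j\le m}|q(\xi_j)|\le e^{C_0k}\sqrt r\,\|q\|_{L^2(\gamma_r)}.$$
Since $\log r=o(k)$, this proves (9).

By (9), the functions $f$ associated with $q\in\mathcal P_k$ form a space of dimension at least $m$. Their Taylor coefficients $f_\alpha$ satisfy $\int q\,\xi^\alpha d\gamma_r=\alpha!(\tau/i)^{|\alpha|}f_\alpha$. Hence
$$\|f\|_H^2=\sum_{|\alpha|\le k}\bar q_\alpha\int q\,\xi^\alpha d\gamma_r\le e^{C'k}\|f\|_H\,(\tau k)^k\max_{|\alpha|\le k}|f_\alpha|.$$
By (F2), it follows that $\max_\Omega|\Pi_{2k}f|\ge\theta^{-k-o(k)}\|f\|_H$. The Cauchy estimate (8), with $D=2k$, shows that $f$ satisfies the same bound. This is (b). ∎

## Appendix C. Proof of two lemmas

**Proof of Lemma 1.** Call a psh function *admissible* if it satisfies the two constraints defining $u_g$. Adding constants shows that $\|u_g-u_{g'}\|_\infty\le\|g-g'\|_\infty$, and $u_0=|\mathrm{Im}\,z|^2$.

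*Part 1.* By (F1) and (F2), the upper regularization of $u_g$ is admissible, so it equals $u_g$. The radial mollifications of $u_g$ decrease to $u_g$. They violate the global constraint by $o(1)$ uniformly, and by Dini's theorem the same is true of the constraint on $\Omega$. They therefore lie between $u_g$ and $u_g+o(1)$, and $u_g$ is continuous.

Let $\psi$ equal $|z|^2/2$ for $|z|\ge R$ and $R^2(\frac12+\log\frac{|z|}R)$ for $|z|\le R$. It is psh and at most $|z|^2/2$. For large $R$, it is at most $-\|g\|_\infty$ on $\Omega$. Then $\psi-\frac12\mathrm{Re}(z\cdot z)$ is admissible, so $u_g=|\mathrm{Im}\,z|^2$ for $|z|\ge R$.

*Part 2.* The obstacle $O=|\mathrm{Im}\,z|^2-g_+\mathbf 1_\Omega$ is lower semicontinuous. A point where $u_g<O$ therefore lies in a ball on which $\sup u_g<\inf O$. Replacing $u_g$ in this ball by the maximal psh function with the same boundary values preserves admissibility. So $u_g$ is maximal there, and $\mathrm{MA}(u_g)$ vanishes there.

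If $g>0$, then $u_{g'}<0$ on a fixed neighbourhood $U$ of $\Omega$ for all $g'$ close to $g$. Thus $\mathrm{MA}(u_{g'})$ vanishes on $U\setminus\Omega$. Testing against functions supported in $U$, (F1) gives the weak continuity of $\eta_g$.

*Part 3.* As $a\to0$, $\mathrm{MA}(u_a)$ tends to a multiple of Lebesgue measure on $\mathbb C^d$. Since $\Omega$ is compact and null for this measure, $\eta_a(\Omega)\to0$.

The function $2\sqrt a\,|\mathrm{Im}\,z|-a$ is admissible, so it lies below $u_a$, and both equal $-a$ on $\Omega$. Its Monge–Ampère measure is $c_da^{d/2}$ times Lebesgue measure on $\mathbb R^d$, with $c_d>0$. By (F1), $\eta_a(\Omega)\to\infty$ as $a\to\infty$. Continuity in $a$ gives all intermediate values.

Finally, take a smooth $\beta:\mathbb C^d\to[0,1]$ that vanishes near $\Omega$ and equals $1$ outside a compact subset of an open ball $B$. For small $\delta\in(0,a)$, the function $w=|\mathrm{Im}\,z|^2+\delta(\beta-\frac12)$ is psh. Choose $\varepsilon>0$ with $\varepsilon V_{\Omega,0}<\delta/2$ on $\bar B$.

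The function equal to $\max(\varepsilon V_{\Omega,0},w)-a$ in $B$ and to $w-a$ outside is admissible. Near $\Omega$ it coincides with $\varepsilon V_{\Omega,0}-a$, so it equals $u_a$ on $\Omega$. By (F1), $\eta_a\ge\varepsilon^d\kappa$. ∎

**Proof of Lemma 6.** It suffices to treat real $p$. Write $\Omega$ as a finite union of convex bodies $C$, on each of which $Q$ oscillates by at most $\varepsilon/8$. By (F4), the sets
$$\{x\in C:|p(x)|\ge e^{-\varepsilon D/8}\max\nolimits_C|p|\}$$
have Lebesgue measure bounded below, uniformly in $p$ and $D$. As $\mu'>0$ almost everywhere on $\Omega$, their $\mu$-measure is at least some $\delta>0$.

These sets form a class of Vapnik–Chervonenkis dimension $O(\dim\mathcal P_D)=o(n)$. By the uniform law of large numbers, with probability tending to one, each of them contains at least $\delta n/2$ data points. Choose $C$ to contain a maximizer of $|p|e^{-DQ}$. The required inequality then holds with the factor $(2/\delta)e^{\varepsilon D/2}$, which is eventually smaller than $e^{\varepsilon D}$. ∎
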